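\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Entrywise Error in Bradley--Terry Transfer Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the $\ell_\infty$ error bound of Hermes, van Heerwaarden and Behrouzi for transfer learning in the Bradley--Terry model. The hard part of their theorem concerns the unregularised maximum likelihood estimator on a random comparison graph whose degrees may be only logarithmic. Earlier proofs in this regime add an auxiliary penalty and run an induction along coupled gradient-descent sequences. We use neither device. The likelihood is minimised over a neighbourhood whose radius is the desired rate, and the result is compared with a leave-one-out minimiser whose omitted coordinate equals its population value. A single Euclidean stability inequality then bounds the error in that coordinate. The ridge correction is handled by a maximum principle. We recover the whole theorem, including its dependence on the dynamic range, and do not need its upper bound on the number of comparisons per edge.
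\end{abstract}

\section{Introduction}
Pairwise comparisons are often turned into a ranking by fitting the Bradley--Terry model (Bradley \& Terry, 1952), which assigns a log-worth to each of $M$ objects. When the objects are compared on several attributes, the secondary attributes may help to estimate the log-worths of a primary one. Hermes et al.\ (2024) do this by fitting one model to the pooled comparisons and adjusting that fit with a ridge-penalised primary likelihood. Their main theorem bounds the largest coordinate error of both estimates when each pair of objects is compared with probability $p$.

Nearly all of the difficulty lies in the bound for the pooled maximum likelihood estimator (MLE). Uniform consistency of the Bradley--Terry MLE was first shown for the complete graph (Simons \& Yao, 1999), and later for random graphs with expected degree $Mp$ down to about $\log^3M$ (Han et al., 2020). Chen et al.\ (2019) reached $Mp\asymp\log M$ for a penalised MLE by applying a leave-one-out argument to the iterates of gradient descent. Chen et al.\ (2022) treated the unpenalised MLE. They first carry a coarse bound over from the penalised estimator and then sharpen it by a second leave-one-out argument. Later work builds on these analyses (Gao et al., 2023; Fan et al., 2024), as does the proof of Hermes et al.\ (2024).

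Other methods cover general comparison graphs, but they lose logarithmic factors in the present setting. Suppose that the log-worths are bounded and that each edge carries $N$ comparisons. The preconditioned iteration of Chen (2023), as refined by Yang et al.\ (2024), requires $MpN\gtrsim\log^2M$. The electrical-network argument of Han et al.\ (2026) requires $MpN/\log^2M\to\infty$. The level-set argument of Yang and Ma (2026) works at logarithmic degree, but its error bound is larger by a factor $\log M$. These results therefore do not give the theorem when $N$ is bounded and $Mp\asymp\log M$.

We prove the full theorem by a direct comparison of minimisers. Once the comparisons involving object $k$ are deleted, the likelihood no longer depends on the $k$th log-worth, so that log-worth may be set to its population value. The $k$th error of the full fit is then at most the Euclidean distance between the full and reduced fits, and strong convexity controls this distance. Restricting both fits to a neighbourhood whose radius is the desired rate removes the need for a preliminary bound. The only results that we quote, apart from elementary convexity, are Hoeffding's inequality and the matrix Chernoff inequality.

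Section \ref{sec:method} recalls the model and the estimator. Section \ref{sec:properties} states the theorem and compares our argument with earlier ones, and Section \ref{sec:conclusion} contains closing remarks. The complete proof is in the Supplementary material.

\section{Methodology}\label{sec:method}
Our notation stays close to that of Hermes et al.\ (2024). Vectors and matrices are set in bold, population quantities carry a star, and $\bm e_1,\ldots,\bm e_M$ is the standard basis of $\mathbb R^M$, where $M\ge2$. A vector is centred if it belongs to $\bm1_M^\perp$. For a symmetric matrix $\bm A$, the minimum of $\bm v^T\bm A\bm v$ over centred unit vectors is denoted by $\lambda_{\min,\perp}(\bm A)$. The logistic function $\sigma(t)=1/(1+e^{-t})$ satisfies
\begin{equation}\label{eq:sigma}
\frac14e^{-|t|}\le\sigma'(t)=\frac{e^{-|t|}}{(1+e^{-|t|})^2}\le\frac14.
\end{equation}

\subsection{Bradley--Terry}
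Under log-worths $\bm\theta\in\mathbb R^M$, object $j$ beats object $l$ with probability $\sigma(\theta_j-\theta_l)$. The compared pairs form the edge set $\mathcal E$ of a graph $\mathcal G$ on $\{1,\ldots,M\}$, and we write $l\sim j$ when $\{j,l\}\in\mathcal E$. Consider a data set with the same number of comparisons on every edge, and let $y_{jl}=1-y_{lj}$ be the fraction of the comparisons on $\{j,l\}$ that $j$ wins. Dividing the negative log-likelihood by the number of comparisons per edge gives the convex function
\begin{equation}\label{eq:loss}
L(\bm\theta)=\sum_{\{j,l\}\in\mathcal E}\left\{\log(e^{\theta_j}+e^{\theta_l})-y_{jl}\theta_j-y_{lj}\theta_l\right\}.
\end{equation}
Each summand depends on $\bm\theta$ only through $\theta_j-\theta_l$, so the gradient is always centred. The derivatives are
\begin{equation}\label{eq:derivatives}
[\nabla L(\bm\theta)]_k=\sum_{l\sim k}\{\sigma(\theta_k-\theta_l)-y_{kl}\},
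\qquad
\nabla^2L(\bm\theta)=\sum_{\{j,l\}\in\mathcal E}\sigma'(\theta_j-\theta_l)(\bm e_j-\bm e_l)(\bm e_j-\bm e_l)^T.
\end{equation}
Replacing every weight $\sigma'(\theta_j-\theta_l)$ by one gives the graph Laplacian $\bm L_{\mathcal G}$.

\subsection{Transfer learning}
The primary attribute has centred log-worth vector $\bm\alpha^*$. A known set $\mathcal S$ indexes the informative secondary attributes, whose log-worth vectors are $\bm u^{(s)*}$. Let $L_0$ be the function in Equation \eqref{eq:loss} for the primary data. Let $L_{\mathrm{tr}}$ be the same function for the primary data pooled with the data of all attributes in $\mathcal S$. For a penalty $\lambda_\delta>0$, the Oracle Trans-BT procedure of Hermes et al.\ (2024) computes
\begin{equation}\label{eq:estimators}
\hat{\bm u}=\argmin_{\bm1_M^T\bm u=0}L_{\mathrm{tr}}(\bm u),
\qquad
\hat{\bm\alpha}_{\lambda_\delta}=\argmin_{\bm1_M^T\bm\alpha=0}\left\{L_0(\bm\alpha)+\frac{\lambda_\delta}{2}\|\bm\alpha-\hat{\bm u}\|_2^2\right\}.
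\end{equation}
These are called the transfer step and the correction step. The first minimum is not attained for every data set, so the existence of $\hat{\bm u}$ is part of what must be proved.

\section{Statistical properties}\label{sec:properties}
We work under the sampling model of Hermes et al.\ (2024), which has three parts.

\begin{assumption}\label{ass:graph}
All attributes share one graph $\mathcal G$, in which each pair is an edge independently with probability $p\in(0,1]$. Given $\mathcal G$, the comparison outcomes are mutually independent. They obey the Bradley--Terry model with parameter $\bm\alpha^*$ for the primary attribute and $\bm u^{(s)*}$ for attribute $s\in\mathcal S$.
\end{assumption}

\begin{assumption}\label{ass:counts}
Each edge carries $n_0\ge1$ primary comparisons and $n_s\ge1$ comparisons for each $s\in\mathcal S$. The total per edge is $N_{\mathrm{tr}}=n_0+\sum_{s\in\mathcal S}n_s$.
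\end{assumption}

\begin{assumption}[Pooled compatibility]\label{ass:pooled}
Some centred $\bm u^*\in\mathbb R^M$ satisfies, for all $j\ne l$,
\[
\frac1{N_{\mathrm{tr}}}\Big\{n_0\,\sigma(\alpha_j^*-\alpha_l^*)+\sum_{s\in\mathcal S}n_s\,\sigma(u_j^{(s)*}-u_l^{(s)*})\Big\}=\sigma(u_j^*-u_l^*).
\]
\end{assumption}

\noindent Assumption \ref{ass:pooled} says that the pooled winning fraction on an edge has the mean prescribed by $\bm u^*$. The original assumption also bounds $\|\bm\alpha^*-\bm u^*\|_2$, but that bound plays no part in the $\ell_\infty$ theorem.

\subsection{Rate of convergence}
The dynamic range of the pooled target and its distance from the primary parameter are
\[
\kappa_1=\exp\Big\{\max_{j,l}(u_j^*-u_l^*)\Big\},
\qquad
d_{\mathcal S,\infty}=\|\bm\alpha^*-\bm u^*\|_\infty.
\]
The rates appearing in the theorem are
\[
r_{u,\infty}=\kappa_1^2\sqrt{\frac{\log M}{MpN_{\mathrm{tr}}}},
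\qquad
r_{\mathrm{tr},\infty}=d_{\mathcal S,\infty}+r_{u,\infty}.
\]

\begin{theorem}[Transfer $\ell_\infty$ error bound]\label{thm:main}
There are absolute constants $C_\kappa$ and $C$ with the following property. Let Assumptions \ref{ass:graph}--\ref{ass:pooled} hold and let $Mp\ge C_\kappa\kappa_1^4\log M$. With probability at least $1-M^{-5}$, the pooled MLE $\hat{\bm u}$ exists, is unique and satisfies
\begin{equation}\label{eq:main-u}
\|\hat{\bm u}-\bm u^*\|_\infty\le Cr_{u,\infty},
\end{equation}
and, for all $\lambda_\delta>0$ at once,
\begin{equation}\label{eq:main-alpha}
\|\hat{\bm\alpha}_{\lambda_\delta}-\bm\alpha^*\|_\infty
\le d_{\mathcal S,\infty}+Cr_{u,\infty}+\frac4{\lambda_\delta}\sqrt{\frac{Mp\log M}{n_0}}.
\end{equation}
On this event, any penalty $\lambda_\delta\ge c\,r_{\mathrm{tr},\infty}^{-1}\sqrt{Mp\log M/n_0}$ with $c>0$ gives
\begin{equation}\label{eq:main-rate}
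\boxed{\;
\|\hat{\bm\alpha}_{\lambda_\delta}-\bm\alpha^*\|_\infty
\le\Big(C+\frac4c\Big)\left(d_{\mathcal S,\infty}+\kappa_1^2\sqrt{\frac{\log M}{MpN_{\mathrm{tr}}}}\right).\;}
\end{equation}
\end{theorem}

\noindent This is Theorem 1 of Hermes et al.\ (2024) without the hypothesis that $N_{\mathrm{tr}}$ is polynomially bounded in $M$. Chen et al.\ (2022) had already dispensed with that hypothesis for a single attribute with bounded dynamic range. Taking $\mathcal S=\varnothing$ in Equation \eqref{eq:main-u} gives the rate of the ordinary Bradley--Terry MLE, which is Proposition 1 of Hermes et al.\ (2024). Our proof allows $C_\kappa=10^9$ and $C=4000$; these values are chosen only to make the arithmetic easy to check.

\subsection{Comparison with earlier proofs}
The original proof consists of fifteen lemmas and three auxiliary theorems. It penalises the pooled likelihood and runs gradient descent on this objective and on $M$ leave-one-out versions of it. Four coupled bounds are propagated by induction, with a union bound over the iterations. The optimisation error is then controlled, and finally the penalty is removed. Our proof has none of these steps. It applies one stability inequality twice, first to remove the noise from the likelihood and then to remove the edges at one object.

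The closest earlier argument is that of Chen et al.\ (2022). We take from it the use of constrained leave-one-out minimisers, which also appear in Gao et al.\ (2023) and Han and Xu (2023). We also take from it the device of showing that a constraint is inactive. Their argument still relies on the penalised analysis for its initial $\ell_\infty$ bound, and it then studies each coordinate through a separate one-dimensional likelihood. Two choices make both stages unnecessary here. First, the constraint bounds the differences between coordinate errors by a multiple of $r_{u,\infty}$, so the leave-one-out minimisers obey the uniform bound needed for concentration by construction. Second, this constraint allows the omitted coordinate to be given zero error, so the stability inequality already is an entrywise bound. We have not seen this combination elsewhere.

The remaining ingredients are familiar. The stability inequality is standard in convex optimisation (Bonnans \& Shapiro, 2000), and its first application is the usual $\ell_2$ bound for a constrained MLE (Hajek et al., 2014). The deterministic inequality for the correction step is due to Hermes et al.\ (2024), who obtain it from the resolvent of a Markov semigroup. We prove it by inspecting the largest coordinate error, a classical idea that Simons and Yao (1999) also use for this model.

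\section{Conclusion}\label{sec:conclusion}
The entrywise guarantee for Oracle Trans-BT follows from local strong convexity, the independence of the edges at one object from the rest of the data, and the monotonicity of the logistic function. The same argument proves existence and the optimal entrywise rate for the ordinary Bradley--Terry MLE with bounded dynamic range, down to logarithmic degree.

We have kept the factor $\kappa_1^2$ of the original theorem and do not claim that it is sharp. Yang et al.\ (2024) obtain a linear factor under a stronger sampling condition. Assumption \ref{ass:pooled} enters our proof only through one gradient bound in Lemma \ref{lem:events}, so that lemma is the natural starting point for an extension to approximate compatibility.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bonnans, J. F. and A. Shapiro (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.
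\item Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika 39}, 324--345.
\item Chen, P., C. Gao, and A. Y. Zhang (2022). Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. \emph{The Annals of Statistics 50}, 1618--1652.
\item Chen, Yanxi (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
\item Chen, Yuxin, J. Fan, C. Ma, and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{The Annals of Statistics 47}, 2204--2235.
\item Fan, J., J. Hou, and M. Yu (2024). Uncertainty quantification of MLE for entity ranking with covariates. \emph{Journal of Machine Learning Research 25}.
\item Gao, C., Y. Shen, and A. Y. Zhang (2023). Uncertainty quantification in the Bradley--Terry--Luce model. \emph{Information and Inference 12}, 1073--1140.
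\item Hajek, B., S. Oh, and J. Xu (2014). Minimax-optimal inference from partial rankings. arXiv:1406.5638.
\item Han, R., Y. Luo, and Y. Xu (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.
\item Han, R. and Y. Xu (2023). A unified analysis of likelihood-based estimators in the Plackett--Luce model. arXiv:2306.02821.
\item Han, R., R. Ye, C. Tan, and K. Chen (2020). Asymptotic theory of sparse Bradley--Terry model. \emph{The Annals of Applied Probability 30}, 2491--2515.
\item Hermes, S., J. van Heerwaarden, and P. Behrouzi (2024). Multi-attribute preferences: A transfer learning approach. arXiv:2408.10558.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association 58}, 13--30.
\item Simons, G. and Y.-C. Yao (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{The Annals of Statistics 27}, 1041--1060.
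\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics 12}, 389--434.
\item Yang, Y., A. Chen, L. Orecchia, and C. Ma (2024). Top-$K$ ranking with a monotone adversary. arXiv:2402.07445.
\item Yang, Y. and C. Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{list}

\appendix
\section*{Supplementary material}

\section{Proofs}
The hypotheses of Theorem \ref{thm:main} are in force throughout, with $C_\kappa=10^9$. We write $L=L_{\mathrm{tr}}$, let $y_{jl}$ denote the pooled winning fractions, and set
\[
\varepsilon=5\sqrt{\frac{Mp\log M}{N_{\mathrm{tr}}}},
\qquad
\mu=\frac{Mp}{16\kappa_1},
\qquad
r=\frac{100\kappa_1\varepsilon}{\mu}=8000\,r_{u,\infty}.
\]
These are the noise level, the curvature and the radius of the constraint. Since $M\ge Mp\ge10^9\kappa_1^4\log M$ and $\kappa_1,N_{\mathrm{tr}}\ge1$,
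\begin{equation}\label{eq:numerical}
r\le\frac12,\qquad p\sqrt M\le\frac\mu2,\qquad\log M\le\frac\mu{64}.
\end{equation}
Let $R_k$ be the sum of those terms of $L$ that come from edges at object $k$. Its gradient is
\begin{equation}\label{eq:star}
\nabla R_k(\bm u)=\sum_{l\sim k}\{\sigma(u_k-u_l)-y_{kl}\}(\bm e_k-\bm e_l).
\end{equation}

We need three tail bounds.
\begin{enumerate}
\item[(i)] Let $X$ be a sum of $n$ independent mean-zero variables, each confined to an interval of length $b$. Then $\mathbb P(|X|>t)\le2\exp\{-2t^2/(nb^2)\}$ for $t>0$ (Hoeffding, 1963, Theorem 2).
\item[(ii)] Let $\bm X$ be a finite sum of independent positive semidefinite $n\times n$ matrices, each of spectral norm at most $b$, and let $m=\lambda_{\min}(\mathbb E\bm X)$. Then $\mathbb P\{\lambda_{\min}(\bm X)\le m/2\}\le ne^{-m/(8b)}$ (Tropp, 2012, Theorem 1.1 with $\delta=1/2$).
\item[(iii)] For a fixed object $k$, any $b>0$ and fixed numbers $a_l\in[0,b]$,
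\[
\mathbb P\Big(\sum_{l\sim k}a_l>2p\sum_{l\ne k}a_l+8b\log M\Big)\le M^{-8}.
\]
This follows from Markov's inequality, because $e^t\le1+2t$ on $[0,1]$ gives
\[
\mathbb E\exp\Big(\sum_{l\sim k}\frac{a_l}b\Big)\le\prod_{l\ne k}\Big(1+\frac{2pa_l}b\Big)\le\exp\Big(\frac{2p}b\sum_{l\ne k}a_l\Big).
\]
\end{enumerate}

\begin{lemma}\label{lem:events}
Let $E_0$ be the event on which
\[
\lambda_{\min,\perp}(\bm L_{\mathcal G})\ge\frac{Mp}2,
\qquad
\max_k\|\nabla R_k(\bm u^*)\|_2\le\varepsilon,
\qquad
\|\nabla L_0(\bm\alpha^*)\|_\infty\le4\sqrt{\frac{Mp\log M}{n_0}}.
\]
Then $\mathbb P(E_0)\ge1-2M^{-6}$.
\end{lemma}
\begin{proof}
On $\bm1_M^\perp$, the Laplacian is a sum of independent positive semidefinite matrices of norm at most $2$, and its mean is $Mp$ times the identity. By (ii), the first bound fails with probability at most $Me^{-Mp/16}\le M^{-7}$. By (iii) with $a_l=b=1$, all degrees satisfy $d_k\le3Mp$ except with probability $M^{-7}$.

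Condition on a graph with such degrees and put $\xi_{kl}=\sigma(u_k^*-u_l^*)-y_{kl}$. By Assumption \ref{ass:pooled}, a sum of $\xi_{kl}$ over $m$ distinct edges is a sum of $mN_{\mathrm{tr}}$ independent mean-zero variables, each confined to an interval of length $1/N_{\mathrm{tr}}$. By (i), its modulus exceeds $2\sqrt{m\log M/N_{\mathrm{tr}}}$ with probability at most $2M^{-8}$. Apply this to every single edge and, for every $k$, to the set of edges at $k$. Except with probability $M^{-6}+2M^{-7}$, Equation \eqref{eq:star} then gives, for all $k$,
\[
\|\nabla R_k(\bm u^*)\|_2^2=\Big(\sum_{l\sim k}\xi_{kl}\Big)^2+\sum_{l\sim k}\xi_{kl}^2\le\frac{8d_k\log M}{N_{\mathrm{tr}}}\le\varepsilon^2.
\]
The same use of (i) for the primary data gives $|[\nabla L_0(\bm\alpha^*)]_k|\le2\sqrt{d_k\log M/n_0}$ for all $k$, except with probability $2M^{-7}$. The failure probabilities sum to at most $M^{-6}+6M^{-7}\le2M^{-6}$.
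\end{proof}

\subsection{Transfer convergence}
Define the deterministic, compact and convex set
\[
\mathcal K=\left\{\bm u^*+\bm x:\ \bm1_M^T\bm x=0,\ \max_{j,l}|x_j-x_l|\le r\right\},
\]
and let $\tilde{\bm u}$ minimise $L$ over $\mathcal K$. The next lemma bounds how far the minimiser moves when a term is removed from $L$.

\begin{lemma}[Stability]\label{lem:stability}
Suppose that $E_0$ occurs. If $R$ is differentiable and $\bm v$ minimises $L-R$ over $\mathcal K$, then
\[
\mu\|\bm v-\tilde{\bm u}\|_2\le\|\nabla R(\bm v)\|_2.
\]
\end{lemma}
\begin{proof}
Every $\bm u\in\mathcal K$ has $|u_j-u_l|\le\log\kappa_1+1/2$. By Equation \eqref{eq:sigma}, the Hessian weights in Equation \eqref{eq:derivatives} are then at least $1/(8\kappa_1)$, so $\lambda_{\min,\perp}(\nabla^2L(\bm u))\ge\mu$ on $\mathcal K$. The first-order conditions for the two minimisers are
\[
\nabla L(\tilde{\bm u})^T(\bm v-\tilde{\bm u})\ge0,
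\qquad
\{\nabla L(\bm v)-\nabla R(\bm v)\}^T(\bm v-\tilde{\bm u})\le0.
\]
As $\bm v-\tilde{\bm u}$ is centred, it follows that
\[
\mu\|\bm v-\tilde{\bm u}\|_2^2
\le\{\nabla L(\bm v)-\nabla L(\tilde{\bm u})\}^T(\bm v-\tilde{\bm u})
\le\nabla R(\bm v)^T(\bm v-\tilde{\bm u}).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent First take $R(\bm u)=\nabla L(\bm u^*)^T\bm u$. The convex function $L-R$ is stationary at $\bm u^*$, so the lemma applies with $\bm v=\bm u^*$. The $k$th coordinate of $\nabla L(\bm u^*)$ equals that of $\nabla R_k(\bm u^*)$, which has modulus at most $\varepsilon$ on $E_0$. Hence, on $E_0$,
\begin{equation}\label{eq:l2}
\|\tilde{\bm u}-\bm u^*\|_2\le\frac{\sqrt M\,\varepsilon}{\mu}.
\end{equation}

\subsection{Leave-one-out technique}
The second application of Lemma \ref{lem:stability} takes $R=R_k$, with the following choice of minimiser.

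\begin{lemma}\label{lem:loo}
For each $k$, the function $L-R_k$ has a minimiser $\bm u^*+\bm x^{(k)}$ over $\mathcal K$ with $x_k^{(k)}=0$. These minimisers can be chosen so that the event
\[
E_1=\Big\{\sum_{l\sim k}|x_l^{(k)}|\le2p\sqrt M\,\|\bm x^{(k)}\|_2+8r\log M\ \text{ for all }k\Big\}
\]
has probability at least $1-M^{-7}$.
\end{lemma}
\begin{proof}
Let $\bm u^*+\bm z$ be any minimiser of $L-R_k$ over $\mathcal K$, and let $\bar z$ be the average of $z_l$ over $l\ne k$. Set
\[
x_k^{(k)}=0,\qquad x_l^{(k)}=z_l-\bar z\quad(l\ne k).
\]
This vector is centred, and its differences among coordinates other than $k$ are those of $\bm z$. Moreover, $|x_l^{(k)}-x_k^{(k)}|=|z_l-\bar z|\le r$ for $l\ne k$. Thus $\bm u^*+\bm x^{(k)}\in\mathcal K$. It is again a minimiser, because $L-R_k$ depends only on differences among coordinates other than $k$.

The function $L-R_k$ is determined by the edges that avoid $k$ and the outcomes on them. These data take finitely many values, and we fix one choice of $\bm x^{(k)}$ for each value. By Assumptions \ref{ass:graph} and \ref{ass:counts}, $\bm x^{(k)}$ is then independent of the set of neighbours of $k$. Condition on $\bm x^{(k)}$ and apply (iii) with $a_l=|x_l^{(k)}|$ and $b=r$. The claim follows from $\sum_la_l\le\sqrt M\|\bm x^{(k)}\|_2$ and a union bound over $k$.
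\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, transfer step]
We work on $E_0\cap E_1$, which has probability at least $1-3M^{-6}\ge1-M^{-5}$. Fix $k$ and write
\[
\bm x=\bm x^{(k)},\qquad\bm v=\bm u^*+\bm x,\qquad D=\|\bm v-\tilde{\bm u}\|_2.
\]
Since $x_k=0$ and $\sigma$ is $1/4$-Lipschitz, moving from $\bm u^*$ to $\bm v$ changes the $l$th summand in Equation \eqref{eq:star} by a vector of norm at most $\sqrt2|x_l|/4\le|x_l|/2$. Therefore
\begin{align*}
\mu D\le\|\nabla R_k(\bm v)\|_2
&\le\varepsilon+\frac12\sum_{l\sim k}|x_l|
&&\text{(Lemma \ref{lem:stability} and $E_0$)}\\
&\le\varepsilon+p\sqrt M\,\|\bm x\|_2+4r\log M
&&\text{($E_1$)}\\
&\le\varepsilon+16\kappa_1\varepsilon+p\sqrt M\,D+4r\log M
&&\text{($\|\bm x\|_2\le\|\tilde{\bm u}-\bm u^*\|_2+D$ and \eqref{eq:l2})}\\
&\le\frac{17}{100}\mu r+\frac12\mu D+\frac1{16}\mu r
&&\text{($\kappa_1\varepsilon=\mu r/100$ and \eqref{eq:numerical}).}
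\end{align*}
Rearranging gives $D\le0.465\,r$. Because $v_k=u_k^*$, we conclude that
\[
|\tilde u_k-u_k^*|=|\tilde u_k-v_k|\le D<\frac r2.
\]
This holds for every $k$, so all the inequalities defining $\mathcal K$ are strict at $\tilde{\bm u}$. Hence $\tilde{\bm u}$ is a local minimiser of $L$ on $\bm1_M^\perp$. The function $L$ is strictly convex on that subspace, since its Hessian weights are positive and $\lambda_{\min,\perp}(\bm L_{\mathcal G})>0$. So $\hat{\bm u}$ exists, is unique and equals $\tilde{\bm u}$, and Equation \eqref{eq:main-u} holds with $C=4000$.
\end{proof}

\subsection{Primary-attribute correction}

\begin{lemma}[Maximum principle]\label{lem:ridge}
Whenever $\hat{\bm u}$ exists, every $\lambda_\delta>0$ satisfies
\[
\|\hat{\bm\alpha}_{\lambda_\delta}-\bm\alpha^*\|_\infty\le\|\hat{\bm u}-\bm\alpha^*\|_\infty+\frac{\|\nabla L_0(\bm\alpha^*)\|_\infty}{\lambda_\delta}.
\]
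\end{lemma}
\begin{proof}
The penalised objective in Equation \eqref{eq:estimators} is strongly convex, so it has a unique centred minimiser $\hat{\bm\alpha}=\hat{\bm\alpha}_{\lambda_\delta}$. Its gradient there is both centred and orthogonal to $\bm1_M^\perp$, and hence is zero. Thus $\hat{\bm\alpha}=\hat{\bm u}-\nabla L_0(\hat{\bm\alpha})/\lambda_\delta$.

Let $k$ maximise $\hat\alpha_k-\alpha_k^*$. Then $\hat\alpha_k-\hat\alpha_l\ge\alpha_k^*-\alpha_l^*$ for all $l$. Since $\sigma$ is increasing, Equation \eqref{eq:derivatives} gives $[\nabla L_0(\hat{\bm\alpha})]_k\ge[\nabla L_0(\bm\alpha^*)]_k$, and so
\[
\hat\alpha_k-\alpha_k^*\le\hat u_k-\alpha_k^*-\frac{[\nabla L_0(\bm\alpha^*)]_k}{\lambda_\delta}.
\]
At an index that minimises $\hat\alpha_k-\alpha_k^*$, these inequalities are reversed. The two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, correction step]
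On $E_0\cap E_1$, Equation \eqref{eq:main-u} gives $\|\hat{\bm u}-\bm\alpha^*\|_\infty\le d_{\mathcal S,\infty}+Cr_{u,\infty}$. Inserting this and the last bound of Lemma \ref{lem:events} into Lemma \ref{lem:ridge} proves Equation \eqref{eq:main-alpha} for all $\lambda_\delta>0$. If $\lambda_\delta\ge c\,r_{\mathrm{tr},\infty}^{-1}\sqrt{Mp\log M/n_0}$, the final term in Equation \eqref{eq:main-alpha} is at most $4r_{\mathrm{tr},\infty}/c$, and Equation \eqref{eq:main-rate} follows.
\end{proof}

\end{document}
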